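\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}[section]
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\osc}{osc}
\begin{document}
\title{Large deviations for method-of-quantiles estimators with arbitrarily many parameters and levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study estimators which match empirical and theoretical
quantiles at several probability levels, the mismatch being measured
by relative entropy. For one parameter and one level, a large
deviation principle is due to Bignozzi, Macci and Petrella. We extend
it to any dimension and any fixed set of levels. Our main result is a
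large deviation principle for levels which become dense, at an
arbitrary speed, as the sample size grows; it covers the maximum
product of spacings estimator. It requires no convexity, no uniqueness
of the minimizer and no exponential moments. In exponential families
the rate function equals Bahadur's bound, which exact matching at
fixed levels never attains. Two counterexamples show that the
hypotheses on supports and tails cannot be dropped.\\
\ \\
\emph{AMS Subject Classification:} 60F10; 62F10; 62F12; 62G30.\\
\emph{Keywords:} Bahadur efficiency; location-scale models; order
statistics; relative entropy; spacings.
\end{abstract}

\section{Introduction}
The Method of Quantiles (MQ) fits a statistical model by asking that
some of its quantiles agree with those of the sample. It needs no
moments, and it remains available when the likelihood is unbounded.
With as many probability levels as parameters one solves a system of
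equations; with more levels one minimizes a discrepancy.

Large deviations for MQ estimators were studied in (Bignozzi, Macci
and Petrella 2016), which we call BMP. Their Proposition 3.1 is a
large deviation principle (LDP) for a real parameter and one level,
when the matching equation has a unique solution which is continuous
in the data. Their Remark 3.2 leaves the multidimensional case open.
Their examples show that, even at the best level, MQ may converge more
slowly than the Method of Moments (MM).

More is known about the sample quantiles themselves. A sample path LDP
for order statistics is proved in (Duffy, Macci and Torrisi 2011), and
sharp asymptotics for one quantile are given in (Fan 2023). The former
can be transferred to a fixed continuous function of the quantiles by
the contraction principle. This argument does not apply when the
minimizer jumps, or when the number of levels grows with the sample
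size.

Estimators of the latter kind are classical. Minimum divergence
estimators based on sample quantiles are studied in (Men\'endez,
Morales, Pardo and Vajda 2001). If every order statistic is used, one
obtains the maximum product of spacings estimator of (Cheng and Amin
1983) and (Ranneby 1984). See (Shao and Hahn 1999) for consistency,
and (Ekstr\"om, Mirakhmedov and Jammalamadaka 2020) for asymptotic
normality with spacings of growing order. As far as we know, no LDP
has been proved for these estimators. For large deviations of Maximum
Likelihood (ML) and M-estimators we refer to (Bahadur 1967), (Kester
and Kallenberg 1986), (Arcones 2006) and (Akaoka, Okamura and Otobe
2021); the usual tools there are convexity and exponential moments.

Our aim is to remove the restrictions of BMP on the dimension and on
the number of levels. For fixed levels, Proposition \ref{prop:fixed}
treats every measurable matching rule and contains the result of BMP.
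The main result is Theorem \ref{th:main}, where the gaps between the
levels tend to zero. Its rate function depends neither on the choice
of the levels nor on the choice among approximate minimizers. We get
the full LDP, for instance, for the Normal, Cauchy, logistic, Gumbel
and Weibull models with both parameters unknown. For models with a
nonsingular boundary, such as Normal mixtures, and $o(n)$ levels, we
get the weak LDP together with a truncated upper bound for closed
sets. In exponential families no consistent estimator has a larger
rate function at any point; so, with dense levels, MQ is never slower
than MM in these families.

The paper is organized as follows. Section \ref{sec:prel} contains the
preliminaries. Fixed and dense levels are treated in Sections
\ref{sec:fixed} and \ref{sec:dense}. We check the hypotheses for
several models in Section \ref{sec:ex} and compare rate functions in
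Section \ref{sec:comp}. The counterexamples are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prel}
Here we fix the terminology, define the estimators and state the
conditions of the main result.

\subsection{Large deviations}
Let $\{W_n:n\geq1\}$ take values in a metric space, and let $I$ be a
lower semi-continuous function with values in $[0,\infty]$. The LDP
with rate function $I$ means that
$$\liminf_{n\to\infty}\frac1n\log\mathbb P(W_n\in O)\geq-\inf_OI
\quad\mbox{and}\quad
\limsup_{n\to\infty}\frac1n\log\mathbb P(W_n\in B)\leq-\inf_BI$$
for $O$ open and $B$ closed. The \emph{weak} LDP requires the second
bound only for compact $B$. The rate function is \emph{good} if its
level sets are compact.

We write $H(Q|P)$ for the relative entropy and
$\|Q-P\|:=\sup_A|Q(A)-P(A)|$. We use the following standard facts; see
(Dupuis and Ellis 1997) and (Dembo and Zeitouni 1998).
\begin{itemize}
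\item[(H1)] For probability measures on a compact metric space, $H$ is
jointly convex and jointly weakly lower semi-continuous, and
$H(Q|P)\geq2\|Q-P\|^2$.
\item[(H2)] If $Q$ is carried by finitely many disjoint sets $C_j$,
then
$$H(Q|P)=\sum_jQ(C_j)\log\frac{Q(C_j)}{P(C_j)}
+\sum_jQ(C_j)H\big(Q(\cdot|C_j)\big|P(\cdot|C_j)\big).$$
\item[(H3)] $\int\varphi\,dQ\leq H(Q|P)+\log\int e^\varphi dP$ if
$\varphi$ is nonnegative or $Q$-integrable.
\item[(H4)] If $Q^{\otimes n}(A_n)\to1$, then
$\liminf_n\frac1n\log P^{\otimes n}(A_n)\geq-H(Q|P)$.
\end{itemize}

\subsection{MQ estimators}
Let $\{P_\theta:\theta\in\Theta\}$ be laws on $\mathbb R$ with
distribution functions $F_\theta$, where $\Theta$ is a metric space.
The observations $X_1,X_2,\ldots$ are i.i.d.\ with law $P_{\theta_0}$,
and $X_{1:n}\leq\cdots\leq X_{n:n}$ are the order statistics.

Let $\Sigma_k:=\{u:0<u_1<\cdots<u_k<1\}$, with the convention $u_0=0$
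and $u_{k+1}=1$. For $\lambda,u\in\Sigma_k$ we set
$$H(\lambda|u):=\sum_{j=1}^{k+1}(\lambda_j-\lambda_{j-1})
\log\frac{\lambda_j-\lambda_{j-1}}{u_j-u_{j-1}},$$
and $H(\lambda|u):=\infty$ if $u\notin\Sigma_k$.

A \emph{grid} $g$ consists of levels $\lambda\in\Sigma_k$ and points
$x_1<\cdots<x_k$. Its \emph{cells} $C_1,\ldots,C_{k+1}$ are the open
intervals into which the points divide the line. Its \emph{weights}
are $p_j:=\lambda_j-\lambda_{j-1}$, and its \emph{mesh} is
$|g|:=\max_jp_j$. We put
$$D_g(P):=\sum_{j=1}^{k+1}p_j\log\frac{p_j}{P(C_j)}
\quad\mbox{and}\quad D_g(\theta):=D_g(P_\theta).$$
For continuous $F_\theta$, this nonnegative quantity vanishes if and
only if $F_\theta(x_j)=\lambda_j$ for all $j$. Given ranks
$1\leq r_{n,1}<\cdots<r_{n,k_n}\leq n$ and levels
$\lambda_{n,1}<\cdots<\lambda_{n,k_n}$, let $g_n$ be the grid with
these levels and the points $X_{r_{n,j}:n}$. We write $D_n:=D_{g_n}$
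and $m_j:=r_{n,j}-r_{n,j-1}$, where $r_{n,0}:=0$ and
$r_{n,k_n+1}:=n+1$.

\begin{definition}\label{def:MQ}
Measurable functions $\hat\theta_n$ of $X_1,\ldots,X_n$, with values
in $\Theta$, are \emph{MQ estimators} if
$D_n(\hat\theta_n)\leq\inf_\Theta D_n+\varepsilon_n$ for all samples
without ties, where $\varepsilon_n\to0$ is deterministic.
\end{definition}

A solution of the matching equations minimizes $D_n$, so the
estimators of BMP correspond to $k_n=1$. The maximum product of
spacings estimator corresponds to $k_n=n$ and $\lambda_{n,j}=j/(n+1)$.

The next three conditions are used only from Section \ref{sec:dense}
on.

\begin{condition}[The model]\label{c:model}
The space $\Theta$ is locally compact. All the laws $P_\theta$ are
carried by one interval $S=(\alpha,\omega)$, where
$-\infty\leq\alpha<\omega\leq\infty$, and have densities $f_\theta(x)$
which are positive and jointly continuous on $\Theta\times S$.
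Moreover $P_{\theta_n}\to P_\theta$ weakly implies
$\theta_n\to\theta$.
\end{condition}

Under this condition the points and the cells of all grids are taken
in $S$. By Scheff\'e's lemma $\theta\mapsto P_\theta$ is continuous in
total variation. Hence we can identify $\Theta$ with a subspace of the
compact metrizable space of probability measures on $[\alpha,\omega]$.
Since $\Theta$ is then separable and $D_n$ is continuous, MQ
estimators exist whenever $\varepsilon_n>0$.

Let $\bar\Theta=\{P_\tau\}$ be the closure of $\Theta$ in that space;
compactifying the model is a classical device, see (Kiefer and
Wolfowitz 1956). Being locally compact, $\Theta$ is open in
$\bar\Theta$. We define
\begin{equation}\label{eq:cstar}
c_*:=\inf_{\tau\in\bar\Theta\setminus\Theta}\ \inf_Q\
\max\{H(Q|P_{\theta_0}),H(Q|P_\tau)\},
\end{equation}
where infima and minima over the empty set are $\infty$. By (H1) and
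compactness, $c_*>0$. We have $c_*=\infty$ if $\Theta$ is compact or,
more generally, if all the laws in $\bar\Theta\setminus\Theta$ are
singular with respect to $P_{\theta_0}$.

\begin{condition}[The tails]\label{c:tails}
Let $\ell_\theta:=\log\frac{F_\theta}{1-F_\theta}$. For every compact
$K\subset\Theta$ and every $\varepsilon>0$ there is $M<\infty$ such
that
$$\left|\log\frac{\ell_\theta'(x)}{\ell_{\theta_0}'(x)}\right|\leq
M+\varepsilon\big(|\ell_\theta(x)|+|\ell_{\theta_0}(x)|\big)
\quad\mbox{for all }\theta\in K,\ x\in S.$$
\end{condition}

Since $\ell_\theta'=f_\theta/F_\theta+f_\theta/(1-F_\theta)$, this is
a rough comparison of hazard rates. It imposes no moments on the
observations.

\begin{condition}[The levels]\label{c:levels}
We have $\lambda_{n,j}=r_{n,j}/(n+1)$ and $|g_n|\to0$. Moreover
$k_n=o(n)$ or $c_*=\infty$.
\end{condition}

\section{Results for MQ estimators with fixed levels}\label{sec:fixed}
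In this section $k$ and $\lambda\in\Sigma_k$ are fixed and
$r_{n,j}/n\to\lambda_j$. We consider
$T_n:=T(X_{r_{n,1}:n},\ldots,X_{r_{n,k}:n})$ for a Borel map
$T:\mathbb R^k\to\Theta$. For instance $T$ may select a solution of
the matching equations, or a minimizer of the discrepancy when there
is no solution. For $u\in\Sigma_k$ and Borel sets $B\subset\Theta$ let
$$\Psi(u):=T(F_{\theta_0}^{-1}(u_1),\ldots,F_{\theta_0}^{-1}(u_k))
\quad\mbox{and}\quad e(B):=\essinf_{u\in\Psi^{-1}(B)}H(\lambda|u),$$
where the essential infimum refers to Lebesgue measure.

\begin{proposition}[LD for fixed levels]\label{prop:fixed}
Let $F_{\theta_0}$ be any distribution function.\\
(i) For every Borel set $B$ we have
$\lim_n\frac1n\log\mathbb P(T_n\in B)=-e(B)$.\\
(ii) The sequence $\{T_n\}$ satisfies the weak LDP with rate function
$$I_{\lambda,\theta_0}(\theta):=\sup\{e(O):O\mbox{ open},\ \theta\in O\}.$$
If $\Psi$ maps compact sets to relatively compact sets, the LDP holds
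and $I_{\lambda,\theta_0}$ is good.\\
(iii) Assume that each $F_\theta$ is continuous, and strictly
increasing on an open interval $S_\theta$ which carries $P_\theta$.
Assume that, for $x_1<\cdots<x_k$ in $S_{\theta_0}$, $T(x)$ is the
unique solution of $F_\theta^{-1}(\lambda_j)=x_j$ $(1\leq j\leq k)$
and is continuous in $x$. Then the LDP holds with good rate function
$$I_{\lambda,\theta_0}(\theta)=H(\lambda|h(\theta)),\quad\mbox{where }
h_j(\theta):=F_{\theta_0}(F_\theta^{-1}(\lambda_j)).$$
\end{proposition}
\begin{proof}
(i) The law of $T_n$ is the image under $\Psi$ of the joint law of $k$
uniform order statistics, whose density on $\Sigma_k$ is
\begin{equation}\label{eq:dirichlet}
\pi_n(u)=n!\prod_{j=1}^{k+1}\frac{(u_j-u_{j-1})^{m_j-1}}{(m_j-1)!}.
\end{equation}
Let $K_a:=\{u:\min_j(u_j-u_{j-1})\geq a\}$. By Stirling's formula,
$\frac1n\log\pi_n\to-H(\lambda|\cdot)$ uniformly on $K_a$. Since $L^n$
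norms converge to the $L^\infty$ norm, for every Borel set $A$
$$\frac1n\log\int_{A\cap K_a}\pi_n(u)du\to-\essinf_{u\in A\cap K_a}H(\lambda|u).$$
Outside $K_a$ we have $\pi_n\leq n^k(k+1)^na^{\min_jm_j-1}$, and the
exponential rate of this bound tends to $-\infty$ as $a\to0$. We take
$A=\Psi^{-1}(B)$ and let $a\to0$.

(ii) The function $I_{\lambda,\theta_0}$ is lower semi-continuous and
is at least $e(O)$ on each open set $O$; this gives the lower bound. A
compact set on which $I_{\lambda,\theta_0}>t$ is covered by finitely
many open sets with $e(O)>t$; this gives the upper bound. Under the
additional hypothesis the closures of the sets $\Psi(K_a)$ are
compact. Thus $\{T_n\}$ is exponentially tight, which turns the weak
LDP into an LDP with good rate function (Lemma 1.2.18 in (Dembo and
Zeitouni 1998)).

(iii) Now $\Psi$ is continuous, so $e(O)$ is an ordinary infimum for
open $O$. The level sets of $H(\lambda|\cdot)$ are compact, and
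therefore
$I_{\lambda,\theta_0}(\theta)=\inf\{H(\lambda|u):\Psi(u)=\theta\}$.
Finally, for $u\in\Sigma_k$, we have $\Psi(u)=\theta$ if and only if
$u=h(\theta)$.
\end{proof}

\begin{remark}[Relation with earlier results]
Proposition 3.1 in BMP is part (iii) with $k=1$ and
$\Theta\subset\mathbb R$. For general $k$, part (iii) could also be
derived from (Duffy, Macci and Torrisi 2011). Parts (i) and (ii) allow
discontinuous rules, to which the contraction principle does not
apply.
\end{remark}

\section{Results for MQ estimators with dense levels}\label{sec:dense}
We say that a probability measure $Q$ \emph{selects}
$\theta\in\Theta$ if
$H(Q|P_\theta)=\min_{\tau\in\bar\Theta}H(Q|P_\tau)$. A measure may
select several parameters. We define
$$I^0(\theta):=\inf\{H(Q|P_{\theta_0}):Q\mbox{ selects }\theta\}
\quad\mbox{and}\quad
I_{\theta_0}(\theta):=\sup_{O\ni\theta,\ O\ \mathrm{open}}\ \inf_OI^0.$$
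Thus $I^0$ is the expression which Sanov's theorem suggests for ML
estimators, and $I_{\theta_0}$ is its lower semi-continuous envelope.

\begin{theorem}[LD for dense levels]\label{th:main}
Assume Conditions \ref{c:model}, \ref{c:tails} and \ref{c:levels}, and
let $\{\hat\theta_n\}$ be any sequence of MQ estimators.\\
(i) The sequence $\{\hat\theta_n\}$ satisfies the weak LDP with rate
function $I_{\theta_0}$ and, for every closed $B\subset\Theta$,
$$\limsup_{n\to\infty}\frac1n\log\mathbb P(\hat\theta_n\in B)\leq
-\min\Big\{\inf_BI_{\theta_0},\,c_*\Big\}.$$
(ii) The set $\{I_{\theta_0}\leq t\}$ is compact for each $t<c_*$, and
$$\tfrac12\|P_\theta-P_{\theta_0}\|^2\leq I_{\theta_0}(\theta)\leq H(P_\theta|P_{\theta_0}).$$
In particular, if $c_*=\infty$, the LDP holds with good rate function
$I_{\theta_0}$ for every choice of ranks with $|g_n|\to0$, including
$k_n=n$.
\end{theorem}

The proof needs five lemmas. The first is an exponential bound for the
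discrepancy at the true law; see (Zhou and Jammalamadaka 1989) for
related large deviations of spacings statistics. The other four are
deterministic and use the hypotheses of the theorem. Lemma
\ref{lem:fill} takes the place of exponential moments, and Lemma
\ref{lem:ties} takes the place of uniqueness.

\begin{lemma}[An exponential bound]\label{lem:exp}
For every $s\in(0,1)$ there is $a_s>0$, depending only on $s$, with
the following property. If the observations are i.i.d.\ with a
continuous law $P$ and $\lambda_{n,j}=r_{n,j}/(n+1)$, then
$\mathbb P(D_n(P)\geq t)\leq\exp(a_sk_n-snt)$ for all $t\geq0$.
\end{lemma}
\begin{proof}
By \eqref{eq:dirichlet}, the vector $(P(C_j))_j$ has the Dirichlet law
with parameters $m_j$, whose sum is $n+1$. Hence
$$\mathbb E\big[e^{s(n+1)D_n(P)}\big]=\frac{\prod_j\gamma(m_j)}{\gamma(n+1)},
\quad\mbox{where }\gamma(m):=\frac{m^{sm}\Gamma((1-s)m)}{\Gamma(m)}.$$
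Let $\beta:=(1-s)^{1-s}e^s$. Stirling's formula gives
$\gamma(m)\beta^{-m}\to(1-s)^{-1/2}$, so
$A^{-1}\leq\gamma(m)\beta^{-m}\leq A$ for some $A>1$ and all $m\geq1$.
The powers of $\beta$ cancel, and the expectation is at most
$A^{k_n+2}\leq A^{3k_n}$. Markov's inequality completes the proof.
\end{proof}

For a grid $g$ and $\theta\in\Theta$ let
$Q_{g,\theta}:=\sum_jp_jP_\theta(\cdot|C_j)$. By (H2),
$H(Q_{g,\theta}|P_\theta)=D_g(\theta)$. The distribution function of
$Q_{g,\theta}$ equals $\lambda_j$ at $x_j$, whatever $\theta$ is.

\begin{lemma}[Compactness]\label{lem:compact}
Let $\tilde g_n$ be grids with $|\tilde g_n|\to0$, and let
$\theta_n\in\Theta$ satisfy
$\limsup_n\max\{D_{\tilde g_n}(\theta_0),D_{\tilde g_n}(\theta_n)\}<c_*$.
Then $\{\theta_n\}$ is relatively compact in $\Theta$.
\end{lemma}
\begin{proof}
Let $\theta_n\to\tau\in\bar\Theta$ along a subsequence. The
distribution functions of $Q_{\tilde g_n,\theta_0}$ and
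$Q_{\tilde g_n,\theta_n}$ differ by at most $|\tilde g_n|$. So these
measures have a common limit $Q$ along a further subsequence. By (H1),
$\max\{H(Q|P_{\theta_0}),H(Q|P_\tau)\}<c_*$, and \eqref{eq:cstar}
gives $\tau\in\Theta$.
\end{proof}

Let $\osc_\theta(C)$ be the oscillation of
$\log(f_\theta/f_{\theta_0})$ on an interval $C$. Note that
$\log(P_\theta(C)/P_{\theta_0}(C))$ lies between the infimum and the
supremum of this function on $C$. For a compact set $K\subset\Theta$
and a compact interval $J\subset S$ we have, uniformly over grids,
\begin{equation}\label{eq:osc}
\sup_{\theta\in K}\sum_{j:\,C_j\subset J}p_j\osc_\theta(C_j)\to0
\quad\mbox{as }|g|\to0.
\end{equation}
Indeed the function is bounded and uniformly continuous on
$K\times J$, and the cells in $J$ longer than $\eta$ have total weight
at most $|g|\,\mathrm{length}(J)/\eta$.

The measures $Q_{g,\theta_0}$ and $Q_{g,\theta}$ fill the cells in
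different ways. We now construct one filling which is almost optimal
for both parameters.

\begin{lemma}[A common filling of the cells]\label{lem:fill}
Let $\tilde g_n$ be grids with $|\tilde g_n|\to0$, and let $\theta_n$
belong to a compact set $K\subset\Theta$. Assume that
$D_{\tilde g_n}(\theta_0)$ and $D_{\tilde g_n}(\theta_n)$ are bounded.
Then there are probability measures $Q_n$, giving each cell of
$\tilde g_n$ its weight, such that
$$H(Q_n|P_{\theta_0})\leq D_{\tilde g_n}(\theta_0)+o(1)\quad\mbox{and}\quad
H(Q_n|P_{\theta_n})\leq D_{\tilde g_n}(\theta_n)+o(1).$$
\end{lemma}
\begin{proof}
We may assume that $\theta_0\in K$. For $\theta\in K$ and an open
interval $C\subset S$ put
$$w_\theta(C):=\int_C\min\left\{\frac{f_\theta}{P_\theta(C)},
\frac{f_{\theta_0}}{P_{\theta_0}(C)}\right\}dx
\quad\mbox{and}\quad u_\theta(C):=\inf_C|\ell_\theta|.$$
On each cell $C_j$, let $Q_n$ have mass $p_j$ and density proportional
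to the integrand of $w_{\theta_n}(C_j)$. The density of
$Q_n(\cdot|C_j)$ with respect to either $P_{\theta_0}(\cdot|C_j)$ or
$P_{\theta_n}(\cdot|C_j)$ is at most $1/w_{\theta_n}(C_j)$. By (H2) it
suffices to prove that
$$E_n:=-\sum_jp_j\log w_{\theta_n}(C_j)\to0.$$

\underline{Step 1.} We show that for each $\varepsilon>0$ there is
$M'$ such that, for all $\theta\in K$ and all $C$,
\begin{equation}\label{eq:overlap}
-\log w_\theta(C)\leq M'+\varepsilon\big(u_\theta(C)+u_{\theta_0}(C)\big).
\end{equation}
Below $\sigma$ stands for either $\theta$ or $\theta_0$, and
$u_\sigma=u_\sigma(C)$. From
$f_\sigma=\ell_\sigma'F_\sigma(1-F_\sigma)$ we get
\begin{equation}\label{eq:logistic}
\tfrac14\ell_\sigma'e^{-|\ell_\sigma|}\leq f_\sigma\leq\ell_\sigma'e^{-|\ell_\sigma|}.
\end{equation}
Let $\bar x$ be the median of $P_{\theta_0}$, let
$b:=\max_{\tau\in K}|\ell_\tau(\bar x)|$, and let $x_*$ be the point
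of the closure of $C$ nearest to $\bar x$. It lies between $\bar x$
and every point of $C$. Since $\ell_\sigma$ is monotone,
$|\ell_\sigma(x_*)|\leq u_\sigma+b$.

Let $\nu$ be the measure with density
$\ell_\theta'+\ell_{\theta_0}'$, and let $z:=\min\{1,\nu(C)\}$. Choose
an interval $C'\subset C$ with $\nu(C')=z$ whose closure contains
$x_*$. Then $|\ell_\sigma|\leq u_\sigma+b+1$ on $C'$. Moreover, by
\eqref{eq:logistic},
$$P_\sigma(C)\leq\int_{\ell_\sigma(C)}e^{-|y|}dy\leq
e^{-u_\sigma}\min\{2,\nu(C)\}\leq2ze^{-u_\sigma}.$$
Hence $f_\sigma/P_\sigma(C)\geq e^{-b-1}\ell_\sigma'/(8z)$ on $C'$. By
Condition \ref{c:tails}, on $C'$ we also have
$$\min\{\ell_\theta',\ell_{\theta_0}'\}\geq
\tfrac12e^{-\xi}(\ell_\theta'+\ell_{\theta_0}'),\quad\mbox{where }
\xi:=M+\varepsilon(u_\theta+u_{\theta_0}+2b+2).$$
Integration over $C'$ gives $w_\theta(C)\geq e^{-\xi-b-1}/16$, which
proves \eqref{eq:overlap}.

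\underline{Step 2.} Let $t$ bound the two discrepancies. For
$\sigma\in\{\theta_0,\theta_n\}$, (H3) and \eqref{eq:logistic} yield
$$\sum_jp_ju_\sigma(C_j)\leq2D_{\tilde g_n}(\sigma)
+2\log\sum_jP_\sigma(C_j)e^{u_\sigma(C_j)/2}\leq2t+2\log4=:t_1.$$
Let $J:=\{|\ell_{\theta_0}|\leq L\}$. We have
$-\log w_\theta(C)\leq\osc_\theta(C)$, so the cells contained in $J$
contribute $o(1)$ to $E_n$ by \eqref{eq:osc}. At most two other cells
meet $J$. The cells disjoint from $J$ have $u_{\theta_0}\geq L$, and
thus total weight at most $t_1/L$. By \eqref{eq:overlap},
$$\limsup_nE_n\leq M't_1/L+2\varepsilon t_1.$$
We let $L\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{lemma}[Breaking ties]\label{lem:ties}
Let $\theta_n\to\theta$ in $\Theta$, and let $Q_n$ satisfy
$$\limsup_nH(Q_n|P_{\theta_0})<t<\infty\quad\mbox{and}\quad
H(Q_n|P_{\theta_n})\leq\min_{\tau\in\bar\Theta}H(Q_n|P_\tau)+o(1).$$
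Then, for every open $O\subset\Theta$ containing $\theta$, there are
$\sigma\in O$ and a law $Q$, with bounded density and compact support
in $S$, such that
\begin{equation}\label{eq:strict}
H(Q|P_{\theta_0})<t\quad\mbox{and}\quad
H(Q|P_\sigma)<\min_{\tau\in\bar\Theta\setminus O}H(Q|P_\tau).
\end{equation}
In particular $I_{\theta_0}(\theta)\leq t$.
\end{lemma}
\begin{proof}
Since $O$ is open in $\bar\Theta$, there is $\rho>0$ such that
$\|P_\tau-P_\theta\|\geq2\rho$ for $\tau\in\bar\Theta\setminus O$. Let
$R:=P_\theta(\cdot|J)$, where the compact interval $J\subset S$ is so
large that $\|R-P_\theta\|\leq\rho$ and $H(R|P_\theta)<\rho^2$. By
(H1), $H(R|P_\tau)\geq2\rho^2$ for $\tau\notin O$. By Condition
\ref{c:model}, $H(R|P_{\theta_0})<\infty$, and
$H(R|P_{\theta_n})<\rho^2$ for large $n$.

Put $Q_n':=(1-s)Q_n+sR$. By convexity we can fix $s\in(0,1)$ such that
$H(Q_n'|P_{\theta_0})<t$ for large $n$. For $\tau\in\bar\Theta$, let
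$f_\tau$ be the density of the absolutely continuous part of $P_\tau$.
On the convex set $\{Q:H(Q|P_{\theta_n})<\infty\}$, which contains
$Q_n$ and $R$ for large $n$, we have
$$H(Q|P_\tau)-H(Q|P_{\theta_n})=\int\log\frac{f_{\theta_n}}{f_\tau}\,dQ\in(-\infty,\infty];$$
the negative part is integrable by (H3). This difference is affine in
$Q$. Therefore, uniformly in $\tau\notin O$,
$$H(Q_n'|P_\tau)-H(Q_n'|P_{\theta_n})\geq s\rho^2-o(1).$$
So \eqref{eq:strict} holds for $Q':=Q_n'$ and $\sigma:=\theta_n$, with
one fixed large $n$.

Now let $q$ be the density of $Q'$, and let $J_m\uparrow S$ be compact
intervals. Condition $Q'$ on $J_m\cap\{q\leq m\}$. As $m\to\infty$
these laws converge to $Q'$, and their entropies relative to
$P_{\theta_0}$ and $P_\sigma$ converge to those of $Q'$ by dominated
convergence. The minimum in \eqref{eq:strict} is lower semi-continuous
in $Q$, by (H1) and the compactness of $\bar\Theta\setminus O$. Hence
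\eqref{eq:strict} persists for large $m$.

Finally, $H(Q|P_\tau)$ attains its minimum over $\bar\Theta$, and by
\eqref{eq:strict} it does so in $O$. Thus $\inf_OI^0<t$ for every such
$O$.
\end{proof}

Lemma \ref{lem:exp} gives the correct exponent only if $k_n/n$ is
small. The last lemma reduces the general case to this one.

\begin{lemma}[Thinning the levels]\label{lem:thin}
Let $\delta\in(0,1)$ and $L<\infty$. One can keep a deterministic
subset of the ranks, with at most $\delta n$ elements for large $n$,
so that the resulting grids $g_n'$ and discrepancies $D_n':=D_{g_n'}$
satisfy $|g_n'|\to0$ and
$$D_n'(\hat\theta_n)\leq\inf_\Theta D_n'+\varepsilon_n'
\quad\mbox{whenever }D_n(\theta_0)\leq L.$$
Here $\varepsilon_n'\to0$ is deterministic.
\end{lemma}
\begin{proof}
If $k_n=o(n)$ we keep all the ranks. Otherwise $c_*=\infty$. Let
$\kappa:=\delta/5$. We keep the ranks whose level is outside
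$(2\kappa,1-2\kappa)$ and, for each integer $i\geq1$, the first rank
(if any) which is at least $i\sqrt{n+1}$. Their number is at most
$4\kappa(n+1)+\sqrt{n+1}$, and $|g_n'|\leq|g_n|+(n+1)^{-1/2}$.

Suppose that no sequence $\varepsilon_n'$ works. Then, for some
$\eta>0$ and infinitely many $n$, there are a sample with
$D_n(\theta_0)\leq L$ and a point $\tau_n\in\Theta$ such that
$D_n'(\tau_n)\leq D_n'(\hat\theta_n)-\eta$. Merging cells decreases
the discrepancy. So $D_n'$ is at most $L+\varepsilon_n$ at $\theta_0$,
$\hat\theta_n$ and $\tau_n$. By Lemma \ref{lem:compact}, all these
points lie in a compact set $K\subset\Theta$.

For large $n$, a cell of $g_n'$ which is not a cell of $g_n$ has both
its end levels in $[\kappa,1-\kappa]$. A grid point $x$ with level
$\lambda$ in this range satisfies
$H(\lambda|F_{\theta_0}(x))\leq L$. This confines $x$ to a compact
interval $J\subset S$ which does not depend on $n$. Let $C_i'$ and
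$p_i'$ be the cells and weights of $g_n'$. Since
$D_g(\theta)-D_g(\theta_0)=\sum_jp_j\log(P_{\theta_0}(C_j)/P_\theta(C_j))$,
we obtain
$$\big|[D_n(\theta)-D_n(\theta_0)]-[D_n'(\theta)-D_n'(\theta_0)]\big|
\leq\sum_{i:\,C_i'\subset J}p_i'\osc_\theta(C_i').$$
By \eqref{eq:osc} this tends to zero uniformly on $K$. Hence
$D_n(\tau_n)\leq D_n(\hat\theta_n)-\eta+o(1)$, which contradicts
Definition \ref{def:MQ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\underline{Upper bounds.} Let $B$ be closed and
$0<t<\inf_BI_{\theta_0}$. Assume that $B$ is compact or that $t<c_*$.
Fix $\delta$ and $L$, and take $D_n'$ from Lemma \ref{lem:thin}. We
claim that, for large $n$, no sample without ties satisfies
\begin{equation}\label{eq:empty}
\hat\theta_n\in B,\quad D_n(\theta_0)\leq L\quad\mbox{and}\quad D_n'(\theta_0)\leq t.
\end{equation}
Otherwise we choose such samples along a subsequence, and call
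$\theta_n$ the values of the estimator. Then
$D_n'(\theta_n)\leq t+\varepsilon_n'$. By the compactness of $B$, or
by Lemma \ref{lem:compact}, we may assume that
$\theta_n\to\theta\in B$. Let $Q_n$ be given by Lemma \ref{lem:fill}
for the grids $g_n'$. For every $\tau\in\bar\Theta$,
$$H(Q_n|P_\tau)\geq D_n'(P_\tau)\geq\inf_\Theta D_n'
\geq D_n'(\theta_n)-\varepsilon_n'\geq H(Q_n|P_{\theta_n})-o(1).$$
The first inequality is (H2). The second follows from the portmanteau
theorem, because $P_\tau$ is a weak limit of laws in $\Theta$ and the
cells are open. Moreover $\limsup_nH(Q_n|P_{\theta_0})\leq t$. Lemma
\ref{lem:ties} gives $I_{\theta_0}(\theta)\leq t'$ for all $t'>t$.
This contradicts the choice of $t$ and proves the claim.

By the claim, $\mathbb P(\hat\theta_n\in B)\leq
\mathbb P(D_n(\theta_0)>L)+\mathbb P(D_n'(\theta_0)>t)$ for large $n$.
Lemma \ref{lem:exp} then yields, for every $s\in(0,1)$,
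$$\limsup_n\frac1n\log\mathbb P(\hat\theta_n\in B)\leq
\max\{a_{1/2}-L/2,\ a_s\delta-st\}.$$
We let $L\to\infty$, $\delta\to0$ and $s\to1$, in this order, and
obtain the bound $-t$. Both upper bounds in (i) follow.

\underline{Lower bound.} Let $O$ be open and
$\inf_OI_{\theta_0}<t<\infty$. Then $\inf_OI^0<t$. So Lemma
\ref{lem:ties}, applied to constant sequences, provides $Q$ and
$\sigma$ as in \eqref{eq:strict}. Choose $\eta>0$ such that
\begin{equation}\label{eq:gap}
H(Q|P_\sigma)+\eta<\min_{\tau\in\bar\Theta\setminus O}H(Q|P_\tau).
\end{equation}
The densities $dQ/dP_{\theta_0}$ and $dQ/dP_\sigma$ are bounded by a
constant $A$. Put $L:=3a_{1/2}+\log A$, and take $D_n'$ from Lemma
\ref{lem:thin}, with $\delta$ to be chosen.

Suppose for the moment that the observations have law $Q$. By Lemma
\ref{lem:exp}, with probability tending to one,
$$D_n(\theta_0)\leq D_n(Q)+\log A\leq L\quad\mbox{and}\quad
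D_n'(Q)\leq3a_{1/2}\delta.$$
Let $q_i:=Q(C_i')$. For $s>0$, (H3) and Jensen's inequality give
\begin{align*}
D_n'(\sigma)&=D_n'(Q)+\sum_ip_i'\log\frac{q_i}{P_\sigma(C_i')}\\
&\leq\Big(1+\frac1s\Big)D_n'(Q)+\frac1s\log\sum_iq_i\Big(\frac{q_i}{P_\sigma(C_i')}\Big)^s\\
&\leq\Big(1+\frac1s\Big)D_n'(Q)+\frac1s\log\int\Big(\frac{dQ}{dP_\sigma}\Big)^sdQ.
\end{align*}
The last term tends to $H(Q|P_\sigma)$ as $s\to0$. Let $A_n$ be the
set of samples without ties such that $D_n(\theta_0)\leq L$,
$D_n'(\sigma)\leq H(Q|P_\sigma)+\eta$, and the empirical distribution
function is uniformly within $n^{-1/4}$ of that of $Q$. If we choose
$s$ and then $\delta$ small enough, we have $Q^{\otimes n}(A_n)\to1$.

For large $n$, $\hat\theta_n\in O$ on $A_n$. Otherwise we can choose
samples in $A_n$, along a subsequence, such that
$\hat\theta_n\to\tau\in\bar\Theta\setminus O$. The distribution
function of $Q_{g_n',\hat\theta_n}$ is within $|g_n'|+1/n$ of the
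empirical one, so $Q_{g_n',\hat\theta_n}\to Q$. By (H1) and Lemma
\ref{lem:thin},
$$H(Q|P_\tau)\leq\liminf_nD_n'(\hat\theta_n)\leq H(Q|P_\sigma)+\eta,$$
which contradicts \eqref{eq:gap}. Returning to the true law, (H4)
gives
$$\liminf_n\frac1n\log\mathbb P(\hat\theta_n\in O)\geq-H(Q|P_{\theta_0})>-t.$$
This completes the proof of (i).

\underline{Proof of (ii).} If $Q$ selects $\theta$, then
$H(Q|P_\theta)\leq H(Q|P_{\theta_0})$. Let $t<t'<c_*$. By (H1) and
\eqref{eq:cstar}, the closure of $\{I^0<t'\}$ in $\bar\Theta$ is
contained in $\Theta$. This closure is compact and contains the closed
set $\{I_{\theta_0}\leq t\}$. Next, (H1) and the triangle inequality
give $I^0(\theta)\geq\frac12\|P_\theta-P_{\theta_0}\|^2$. The right
side is continuous in $\theta$, so the bound passes to $I_{\theta_0}$.
Finally $P_\theta$ selects $\theta$, which gives the last inequality.
\end{proof}

\section{Examples}\label{sec:ex}
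To check Condition \ref{c:tails} it is enough to find a positive
function $v$ on $S$ such that, for each compact $K$ and each
$\varepsilon>0$, there is $M$ with
\begin{equation}\label{eq:v}
|\log(\ell_\theta'/v)|\leq M+\varepsilon|\ell_\theta|\quad\mbox{on }S,\mbox{ for all }\theta\in K.
\end{equation}

\begin{example}[Location and scale parameters]\label{ex:ls}
Let $F_\theta(x):=G((x-\mu)/\sigma)$ for
$\theta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$, where $G$ has a
positive continuous density on $\mathbb R$. If $\theta_n$ leaves every
compact set, each limit point of $P_{\theta_n}$ is a point mass or is
carried by $\{-\infty,\infty\}$. Hence Condition \ref{c:model} holds
and $c_*=\infty$.

Let $\ell:=\log\frac G{1-G}$. If $\log\ell'(z)=o(|\ell(z)|)$ as
$|z|\to\infty$, then \eqref{eq:v} holds with $v=1$. This covers the
Normal distribution ($\ell'\sim|z|$ and $|\ell|\sim z^2/2$), the
logistic distribution ($\ell'=1$) and the Gumbel distribution
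($\ell'\to1$ at $+\infty$, and $\ell'\sim|\ell|\sim e^{-z}$ at
$-\infty$). If $(1+|z|)\ell'(z)$ is bounded away from $0$ and
$\infty$, as for the Cauchy and Student distributions, we take
$v(x)=1/(1+|x|)$.

In all these models we get the full LDP for any ranks with
$|g_n|\to0$. Note that, in the Gumbel model,
$|\log(f_\theta/f_{\theta_0})|$ has no exponential moment under
$P_{\theta_0}$ when $\sigma<\sigma_0$.

The hypotheses pass to closed subsets of $\Theta$ and are invariant
under $C^1$ diffeomorphisms of $S$. So the full LDP also holds for the
Weibull model with unknown scale and shape, and for the specific
scale, location and Pareto models in Examples 1, 2 and 4 of BMP.
\end{example}

\begin{example}[Normal mixtures]\label{ex:mix}
Let $P_\theta:=wN(\mu_1,\sigma_1^2)+(1-w)N(\mu_2,\sigma_2^2)$, where
$0<w<1$, $\mu_1<\mu_2$ and $\sigma_1,\sigma_2>0$ are all unknown. The
likelihood is unbounded for every sample, so the ML estimator does not
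exist.

Suppose that $P_{\theta_n}\to P_\theta$. Along subsequences the
weights converge, and each component converges to a Normal law or to a
discrete law. Since $P_\theta$ has no atoms and finite Normal mixtures
are identifiable (Teicher 1963), we get $\theta_n\to\theta$. So
Condition \ref{c:model} holds. The ratios $f_\theta/F_\theta$ and
$f_\theta/(1-F_\theta)$ are weighted averages of the same ratios for
the two components. Thus \eqref{eq:v} holds with $v(x)=1+|x|$, and
parts (i) and (ii) of Theorem \ref{th:main} apply whenever
$|g_n|\to0$ and $k_n=o(n)$.
\end{example}

\begin{example}[An infinite-dimensional parameter]
Let $\Theta$ be any set of positive continuous densities on $[0,1]$
which is compact in the uniform norm. Then Condition \ref{c:model}
holds, $c_*=\infty$, and \eqref{eq:v} holds with $v(x)=1/(x(1-x))$. So
we get the full LDP in the uniform norm.
\end{example}

\section{Comparisons between rate functions}\label{sec:comp}
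A larger rate function means faster convergence. We compare the rate
functions first globally and then near $\theta_0$, under the
hypotheses of Theorem \ref{th:main}. The computations follow the
classical ones for ML estimators in (Bahadur 1967) and (Kester and
Kallenberg 1986); Theorem \ref{th:main} is what makes them apply to MQ
estimators.

\begin{proposition}[Global optimality in exponential families]\label{prop:expfam}
Let $\Theta\subset\mathbb R^d$ be open and let
$f_\theta=e^{\langle\theta,V\rangle-\psi(\theta)}f$.\\
(i) We have $I_{\theta_0}(\theta)=H(P_\theta|P_{\theta_0})$ for all
$\theta\in\Theta$.\\
(ii) If a sequence of estimators is consistent at every parameter and
satisfies the weak LDP under $P_{\theta_0}$ with rate function
$J_{\theta_0}$, then $J_{\theta_0}\leq I_{\theta_0}$.\\
(iii) In the setting of Proposition \ref{prop:fixed}(iii),
$I_{\lambda,\theta_0}(\theta)<I_{\theta_0}(\theta)$ for all
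$\theta\neq\theta_0$.
\end{proposition}
\begin{proof}
(i) Let $Q$ select $\theta$, with $H(Q|P_{\theta_0})<\infty$. Since
$\Theta$ is open, $|V|$ has an exponential moment under
$P_{\theta_0}$, and so it is $Q$-integrable by (H3). Hence
$$H(Q|P_\tau)=H(Q|P_{\theta_0})-\Big\langle\tau-\theta_0,\int VdQ\Big\rangle+\psi(\tau)-\psi(\theta_0).$$
Minimality at $\theta$ gives
$\int VdQ=\nabla\psi(\theta)=\int VdP_\theta$. Therefore
$H(Q|P_{\theta_0})=H(Q|P_\theta)+H(P_\theta|P_{\theta_0})$. Thus
$I^0(\theta)=H(P_\theta|P_{\theta_0})$, which is continuous in
$\theta$.

(ii) This is Bahadur's bound. For a compact ball $B$ around $\theta$,
consistency and (H4) give
$\inf_BJ_{\theta_0}\leq H(P_\theta|P_{\theta_0})$. We shrink $B$ and
use lower semi-continuity.

(iii) Apply (H2) to $P_\theta$ and $P_{\theta_0}$, with the cells
determined by the points $F_\theta^{-1}(\lambda_j)$. The first sum is
$I_{\lambda,\theta_0}(\theta)$. The second vanishes only if
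$f_\theta/f_{\theta_0}$ is constant on each cell; by continuity, this
forces $\theta=\theta_0$.
\end{proof}

For instance, in the Normal model with both parameters unknown,
$$I_{\theta_0}(\mu,\sigma)=\log\frac{\sigma_0}\sigma+
\frac{\sigma^2+(\mu-\mu_0)^2}{2\sigma_0^2}-\frac12.$$
In the Weibull scale model with known shape $\rho$ we get
$I_{\theta_0}(\theta)=y-1-\log y$, where $y:=(\theta/\theta_0)^\rho$.
Here the dense MQ estimators are at least as fast as the MM estimators
for every $\rho>0$, on both sides of $\theta_0$.

\begin{proposition}[Local behavior of $I_{\theta_0}$]\label{prop:local}
Let $\Theta\subset\mathbb R^d$ be open. Assume that, on an open ball
around $\theta_0$, $\theta\mapsto\log f_\theta(x)$ is $C^2$ for each
$x$, with gradient $s_\theta(x)$ and Hessian bounded in norm by $W(x)$
and $W(x)^2$ respectively. Assume that
$\int e^{aW}dP_{\theta_0}<\infty$ for some $a>0$. Then, with
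$\mathcal I:=\int s_{\theta_0}s_{\theta_0}^{\top}dP_{\theta_0}$,
$$I_{\theta_0}(\theta_0+z)=\tfrac12z^\top\mathcal Iz+o(|z|^2)\quad\mbox{as }z\to0.$$
\end{proposition}
\begin{proof}
Let $\theta=\theta_0+z$ be in the ball, and let $Q$ select $\theta$
with $H(Q|P_{\theta_0})<\infty$. By (H3), $W$ is $Q$-integrable. So we
can differentiate $H(Q|P_\tau)$ at $\tau=\theta$ and get
$\int s_\theta dQ=0$. By (H3) again, and since $P_\theta$ selects
$\theta$,
$$-\log\int e^{\langle z,s_\theta\rangle}dP_{\theta_0}\leq I^0(\theta)\leq H(P_\theta|P_{\theta_0}).$$
We expand both bounds. The remainders below are dominated by a
multiple of $|z|^2W^2e^{|z|W}$, so dominated convergence applies. Let
$A(x)$ be the Hessian at $\theta_0$. Differentiating
$\int f_\theta dx=1$ gives $\int s_{\theta_0}dP_{\theta_0}=0$ and
$\int A\,dP_{\theta_0}=-\mathcal I$. Since
$$e^{\langle z,s_\theta\rangle}=1+\langle z,s_{\theta_0}\rangle+z^\top Az
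+\tfrac12\langle z,s_{\theta_0}\rangle^2+o(|z|^2),$$
the lower bound is $\frac12z^\top\mathcal Iz+o(|z|^2)$. With
$y:=\log(f_\theta/f_{\theta_0})$, the upper bound equals
$\int(ye^y-e^y+1)dP_{\theta_0}$, whose integrand is
$\frac12\langle z,s_{\theta_0}\rangle^2+o(|z|^2)$. So $I^0$ has the
stated expansion, and so does its envelope $I_{\theta_0}$.
\end{proof}

Since $c_*>0$, the truncation in Theorem \ref{th:main}(i) does not
affect the probability of leaving a small ball around $\theta_0$. Thus
the MQ estimators are locally efficient in Bahadur's sense in all the
models of Proposition \ref{prop:local}. This includes Example
\ref{ex:mix}, where $W$ is a multiple of $1+x^2$.

The proposition also applies to the four location models of BMP. The
table gives twice the quadratic coefficient of the rate function at
$\theta_0$, for unit scale. The first two rows are taken from Section
6.2 of BMP.
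$$\begin{array}{l|cccc}
&\mbox{Normal}&\mbox{Cauchy}&\mbox{logistic}&\mbox{Gumbel}\\\hline
\mbox{MQ, best single level}&2/\pi&4/\pi^2&1/4&\simeq0.6476\\
\mbox{MM}&1&\mbox{not defined}&3/\pi^2&6/\pi^2\\
\mbox{MQ, dense levels}&1&1/2&1/3&1
\end{array}$$

\appendix
\section{Two counterexamples}\label{app}
In both counterexamples $k_n=n$ and $\lambda_{n,j}=j/(n+1)$.

\paragraph{The common support cannot be dropped.}
Let $P_\theta$ be uniform on $(\theta,\theta+1)$ and let $\theta_0=0$.
The function $D_n$ is finite exactly on $(X_{n:n}-1,X_{1:n})$. There
it equals
$$-\frac{\log(X_{1:n}-\theta)+\log(\theta+1-X_{n:n})}{n+1}$$
plus a term which does not depend on $\theta$. So, for each
$a\in(0,1)$, $\hat\theta_n:=aX_{1:n}+(1-a)(X_{n:n}-1)$ is an MQ
estimator with $\varepsilon_n=-\log(4a(1-a))/(n+1)$.

Let $0<t<a$. The event $\{\hat\theta_n>t\}$ is contained in
$\{X_{1:n}>t/a\}$. For small $\eta>0$ it contains
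$\{X_{1:n}>t/a+\eta,\ X_{n:n}>1-a\eta\}$. Hence
$\frac1n\log\mathbb P(\hat\theta_n>t)\to\log(1-t/a)$. The limit
depends on $a$, so no single rate function serves all MQ estimators.

\paragraph{Condition \ref{c:tails} cannot be dropped.}
For $\theta\in[-1,1]$ consider the densities
$$f_\theta(x):=Z_\theta^{-1}\exp\{-|x|-x^2(1-\theta\sin x)\}\quad(x\in\mathbb R).$$
Take $\Theta:=\{-1,0,1\}$ and $\theta_0:=-1$. Conditions \ref{c:model}
and \ref{c:levels} hold, with $c_*=\infty$. We have $Z_1=Z_{-1}$ and
$\sqrt{f_1f_{-1}}=e^{-c}f_0$, where $c:=\log(Z_1/Z_0)>0$. Thus
$$H(Q|P_1)+H(Q|P_{-1})=2H(Q|P_0)+2c$$
whenever the left side is finite. If $Q$ selects $1$, then
$H(Q|P_1)\leq H(Q|P_0)$. It follows that $I_{\theta_0}(1)\geq2c$.

The integral $\int x^2\sin x\,dP_a$ is positive for $a\in(0,1)$, and
$H(P_a|P_{-1})\to c$ as $a\to0$. So we can choose a small $a>0$ and a
large compact interval $J$ such that $Q:=P_a(\cdot|J)$ satisfies
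$$H(Q|P_{-1})<2c\quad\mbox{and}\quad 2\eta:=\int\log(f_1/f_{-1})dQ>0.$$
Integrating over a window of length $1/y$ around a point where
$\sin x=\pm1$, we also get $P_{\pm1}([y,y+4\pi])\geq e^{-2y}$ for
large $y$.

Consider the event on which $X_1,\ldots,X_{n-1}\in J$, the average of
$\log(f_1/f_{-1})$ over these points exceeds $\eta$, and
$X_n\in[n^{2/3},n^{2/3}+4\pi]$. By (H4) its probability is at least
$\exp\{-nH(Q|P_{-1})-o(n)\}$. On this event the last cell has
probability $e^{-O(n^{2/3})}$ under $P_{\pm1}$, and
$O(e^{-n^{4/3}})$ under $P_0$. The other two cells not contained in
$J$ have probabilities bounded away from zero under all three laws.
Using \eqref{eq:osc} for the cells in $J$, we obtain, uniformly on the
event,
$$D_n(1)-D_n(-1)\leq-\eta+o(1)\quad\mbox{and}\quad D_n(0)-D_n(-1)\to\infty.$$
Hence $\hat\theta_n=1$ on this event for large $n$, and
$$\liminf_n\frac1n\log\mathbb P(\hat\theta_n=1)>-2c\geq-I_{\theta_0}(1).$$
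So the upper bound in Theorem \ref{th:main} fails.

\end{document}
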